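# The Rate of Convergence of IterLex on Grids and Convex Point Clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** IterLex computes the Lex-Minimizer of a partially labelled graph by repeated max-min averaging. This paper bounds its running time by the geometry of the graph instead of the number of vertices. On an $N\times N$ pixel grid whose frame is labelled, with any further labelled pixels and any labels in $[0,1]$, it reaches error $\epsilon$ in $O((N^2+\epsilon^{-2})\log(1/\epsilon))$ rounds. For the four-neighbor grid this is optimal when $1/N\le\epsilon\le1/16$. The known bound for general graphs gives $O(N^4\log(N/\epsilon))$ here. We prove corresponding bounds for unweighted symmetric stencils in every dimension and for weighted graphs whose metric is close to that of a convex Euclidean set. We also bound the error of an assignment by its residual. In the continuum, it follows that the normalized infinity heat flow in a bounded domain, with fixed Dirichlet data, converges exponentially. It also follows that a right-hand side of size $\gamma$ moves an infinity harmonic function by $O(\gamma\log(1/\gamma))$, improving the bound $O(\gamma^{1/3})$ of Armstrong and Smart.

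**Contents**

1. Introduction
2. Properties of the Lex-Minimizer
3. The Iterative Algorithm and the Main Theorems
4. Related Work
5. Rate of Convergence (on General Graphs)
6. Rate of Convergence (on Grids and Point Clouds)
7. Lower Bounds
8. The Continuum
9. Future Directions

## 1. Introduction

Let $G=(V,E,\ell)$ be a finite undirected graph with positive edge lengths. Let $g:T\to[0,1]$ assign labels to a set of *terminals* that meets every component. The other vertices are *free*. We scale the lengths so that all are at least $1$. We write $\operatorname{dist}$ for the shortest-path metric, $B(x,r)$ for its closed balls, and $D=\max_x\operatorname{dist}(x,T)$.

**Lex-Minimizer.** For an extension $v$ of $g$, sort the numbers $|v(x)-v(y)|/\ell(x,y)$ over the edges in decreasing order. The *Lex-Minimizer* $v^*$ is the unique extension whose list is lexicographically smallest [KRSS15].

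**IterLex.** Shi [Shi15] proved that a simple averaging iteration, IterLex, converges to $v^*$. That paper computes the rate on a path and asks for a rate on other graphs and for an upper bound on the error. Amir, Nazarov and Peres [ANP25] showed that $O(n^2\log(n/\epsilon))$ rounds suffice on unweighted graphs with $n$ vertices.

IterLex is used mainly on images and point clouds, where $n$ is much larger than the side length $N$. Linear averaging on an $N\times N$ image takes $N^2\log(1/\epsilon)$ rounds. We show that IterLex does as well, for all labels, down to accuracy $1/N$.

The difficulty is that IterLex moves information only along the steepest paths of the current assignment. These paths depend on the labels, and they may wind through the whole image. Informally, our proof shows that a steepest path can turn only beside a region of larger gradient. As a result, every $O(N^2)$ rounds reduce the error at one scale of gradients toward the error at twice that scale. Only $O(\log(1/\epsilon))$ scales matter.

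Section 2 collects properties of $v^*$, and Section 3 states the results. Sections 5 and 6 prove the upper bounds, Section 7 gives lower bounds, and Section 8 treats the continuum. Throughout, $C$ and $c$ denote positive absolute constants.

## 2. Properties of the Lex-Minimizer

### 2.1. Max-Min Gradient Averaging

For $f:V\to\mathbb R$ and a free vertex $x$, put
$$\nabla^+f(x)=\max_{y\sim x}\frac{f(y)-f(x)}{\ell(x,y)},\qquad \nabla^-f(x)=\max_{y\sim x}\frac{f(x)-f(y)}{\ell(x,y)},\qquad \Delta f=\frac{\nabla^+f-\nabla^-f}{2}.$$

**Theorem 2.1** ([KRSS15]). *The Lex-Minimizer is the unique extension of $g$ with $\Delta v^*=0$ at every free vertex. Its values lie in $[0,1]$.*

Write $\sigma(x)=\nabla^+v^*(x)=\nabla^-v^*(x)$. This is the largest absolute gradient of $v^*$ on an edge at $x$.

### 2.2. Removing Small Gradients

For $\delta>0$, let $H_\delta=T\cup\{x\notin T:\sigma(x)\ge\delta\}$. The next lemma is a graph version of a construction in [Jen93, CGW07, PSSW09].

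**Lemma 2.2** (Steepening). *There is a function $w_\delta$ such that*

1. *$w_\delta=v^*$ on $H_\delta$, and $v^*(x)-2\delta\operatorname{dist}(x,T)\le w_\delta(x)\le v^*(x)$ for all $x$;*
2. *$\nabla^+w_\delta=\max(\sigma,\delta)\ge\nabla^-w_\delta$ at every free vertex.*

*Proof.* Set $w=v^*$ on $H=H_\delta$. For $x\notin H$, let $w(x)$ be the maximum of $v^*(z)-\delta\ell(P)$ over walks $P$ from $x$ that end at their first vertex $z$ in $H$. Along such a walk, $v^*$ changes at rate at most $\delta$. This gives $w\le v^*$. Using the beginning of a shortest path to $T$ gives the lower bound in (1).

Let $x$ be free and $y\sim x$. If $y\notin H$, then $w(y)\ge w(x)-\delta\ell(x,y)$ by definition. If $y\in H$, then $w(y)=v^*(y)\ge w(x)-\sigma(x)\ell(x,y)$. Hence $\nabla^-w\le\max(\sigma,\delta)$.

If $x\notin H$, then $w(x)=\max_{y\sim x}(w(y)-\delta\ell(x,y))$, so $\nabla^+w(x)=\delta$. If $x\in H$, a neighbor $y$ attaining $\nabla^+v^*(x)$ is a terminal or has $\sigma(y)\ge\sigma(x)$. Thus $y\in H$. Since $w\le v^*$, we get $\nabla^+w(x)=\sigma(x)$. ∎

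## 3. The Iterative Algorithm and the Main Theorems

### 3.1. IterLex

For a free vertex $x$, let $F(f)(x)$ be the unique number $a$ with
$$\max_{y\sim x}\frac{f(y)-a}{\ell(x,y)}=\max_{y\sim x}\frac{a-f(y)}{\ell(x,y)}.\tag{1}$$
On $T$, put $F(f)=f$. The number $a$ is the weighted average of the steepest pair of neighbors, as in Algorithm 3 of [Shi15]. With unit lengths it is the mean of the largest and smallest neighboring values, as in Algorithm 1 there.

The map $F$ is monotone, and it commutes with adding constants and with negation. Half the difference of the two sides of (1) is a decreasing $1$-Lipschitz function of $a$. Therefore, for $\gamma\ge0$,
$$F(f)(x)\le f(x)+\gamma\quad\Longrightarrow\quad\Delta f(x)\le\gamma.\tag{2}$$

IterLex starts from any extension $v_0:V\to[0,1]$ of $g$, and $v_t$ is the assignment after $t$ rounds. A *round* is either the global update $f\mapsto F(f)$ or any sequence of single-vertex updates that includes every free vertex.

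### 3.2. Grids and Point Clouds

Both of our classes have a radius $N\ge1$ and a resolution $\kappa\ge1$.

**Definition 3.1** (Grid). Let $S=-S$ be a finite set of nonzero vectors generating $\mathbb Z^d$, called the *stencil*. Let $\|\cdot\|$ be the norm with unit ball $\operatorname{conv}S$, and let $|\cdot|$ be any Euclidean norm with $\|\cdot\|\le|\cdot|$. Choose $\kappa\ge d$ so that every $y\in\mathbb Z^d$ is a sum of at most $\|y\|+\kappa$ elements of $S$.

An *$(N,\kappa)$-grid* has a vertex set $V\subset\mathbb Z^d$ contained in a $|\cdot|$-ball of radius $N$. Vertices that differ by an element of $S$ are joined by an edge of length $1$. We require $x+S\subset V$ for every free $x$.

For example, an $N\times N$ image with four or eight neighbors per pixel is an $(N,2)$-grid whenever $T$ contains its frame. Here $|\cdot|$ is $\sqrt2$ times the standard norm.

**Definition 3.2** (Point cloud). Let $K$ be a convex set in a Euclidean ball of radius $N$, in any dimension, and let $1\le\eta\le N$. Suppose that $V\subset K$, that every point of $K$ is within $\eta$ of $V$, that all lengths lie in $[1,\eta]$, and that
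$$\big|\operatorname{dist}(x,y)-|x-y|\big|\le\eta\qquad\text{for all }x,y\in V.$$
Then $G$ is an *$(N,\kappa)$-cloud* with $\kappa=(\eta N^2)^{1/3}$. The set $T$ may be any nonempty set.

**Example 3.3** (Geometric graphs). Take points in a convex set of diameter at most $1$, such that every point of the set is within $\theta h$ of one of them. Assume $h\le1/2$ and $\theta\le1/8$. Join pairs at distance at most $h$ by edges of length $1$, and rescale space by $N=1/h$. Cutting a segment into pieces of length at most $1-2\theta$ gives
$$|x-y|\le\operatorname{dist}(x,y)\le\frac{|x-y|}{1-2\theta}+1.$$
So this is a cloud with $\eta=1+4\theta N$ and $\kappa/N=(h+4\theta)^{1/3}$.

### 3.3. Main Theorems

**Theorem 3.4** (Rate of convergence). *On an $(N,\kappa)$-grid or an $(N,\kappa)$-cloud, for $0<\epsilon\le1/2$, we have $\|v_t-v^*\|_\infty\le\epsilon$ whenever*
$$t\ \ge\ C\Big(N^2+\frac{\kappa^2}{\epsilon^2}\Big)\log\frac1\epsilon .$$
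*In particular, $O(N^2\log(1/\epsilon))$ rounds suffice when $\epsilon\ge\kappa/N$.*

Section 7 shows that the first term is needed. It also shows that a bound valid for all stencils must contain some power of $1/\epsilon$.

**Theorem 3.5** (Bounding errors). *On an $(N,\kappa)$-grid or an $(N,\kappa)$-cloud, let $v:V\to[0,1]$ extend $g$, and suppose $\|F(v)-v\|_\infty\le\gamma$ with $\gamma>0$. Then*
$$\|v-v^*\|_\infty\le C\Big(N^2\gamma\log\Big(2+\frac1{N^2\gamma}\Big)+(\kappa^2\gamma)^{1/3}\Big).\tag{3}$$

The terms containing $\kappa$ disappear in the continuum. Let $\Delta_\infty u=|\nabla u|^{-2}\langle\nabla^2u\,\nabla u,\nabla u\rangle$ be the normalized infinity Laplacian. Equations involving it are meant in the viscosity sense of [AS12, JK06].

**Theorem 3.6** (The continuum). *Let $\Omega\subset\mathbb R^d$ be a domain contained in a ball of radius $L$. Let $u:\overline\Omega\to[0,1]$ be continuous, with $\Delta_\infty u=0$ in $\Omega$.*

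*(a) Let $v:\overline\Omega\to[0,1]$ be continuous, with $v=u$ on $\partial\Omega$ and $-\gamma\le\Delta_\infty v\le\gamma$ in $\Omega$, where $\gamma>0$. Then*
$$\|v-u\|_\infty\le CL^2\gamma\log\Big(2+\frac1{L^2\gamma}\Big).$$

*(b) Let $v:\overline\Omega\times[0,\infty)\to[0,1]$ be a continuous solution of $\partial_tv=\Delta_\infty v$, with $v(\cdot,t)=u$ on $\partial\Omega$ for all $t$. Then*
$$\|v(\cdot,t)-u\|_\infty\le Ce^{-ct/L^2}.$$

The constants do not depend on $d$ or $\Omega$, and $\nabla u$ may vanish.

## 4. Related Work

### 4.1. Rates on Graphs

The iteration appears in [LLP+99] for Richman games and in [Obe05] as a solver for the infinity Laplacian. Direct algorithms for $v^*$ are given in [KRSS15].

The closest result on graphs is the bound of $O(n^2\log(n/\epsilon))$ round-robin sweeps in [ANP25], whose factor $n^2$ is sharp on a path. At accuracy $1/N$ on a $d$-dimensional box of side $N$, it gives $O(N^{2d}\log N)$. Theorem 3.4 gives $O(N^2\log N)$ for every fixed $d$. Bounds in terms of the diameter, or for particular families of graphs, are known for consensus without terminals, where the limit is constant [ANP25, Gan26].

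### 4.2. The Infinity Laplacian

Armstrong and Smart proved the estimate of Theorem 3.6(a) with $\gamma^{1/3}$ in place of $\gamma\log(1/\gamma)$ [AS12, Theorem 2.19]. They deduced that an $\epsilon$-optimal strategy for their tug-of-war game with step $h$ can finish in $O(\epsilon^{-3}h^{-2})$ expected moves. The same cube root appears in the error estimates of [BCR23], unless the gradient is bounded below. Large-time convergence for the unnormalized flow is studied in [AJK09]. We know of no earlier exponential rate for the normalized flow with general Dirichlet data.

### 4.3. Sources of the Methods

Steepening followed by a convex change of variable goes back to Jensen [Jen93]. Section 5 is a quantitative form of that argument and of its version for games [PSSW09]. Taking maxima over balls (Lemma 6.4) is the idea of [AS10, AS12]. Doubling the variables is standard for viscosity solutions.

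The new steps are the tethers of Section 6, the linear comparison estimate they yield, and the recursion over gradient scales. The tethers were suggested by Caffarelli's maxima over balls of variable radius [Caf87], and by the fact, used in [ES11], that $|\nabla u|^2$ is a subsolution of the linearized equation.

## 5. Rate of Convergence (on General Graphs)

### 5.1. Reduction to a Static Inequality

Let $\underline v_0$ equal $g$ on $T$ and $0$ elsewhere, and put $\underline v_{t+1}=F(\underline v_t)$. As in [Shi15], monotonicity gives $\underline v_t\le\underline v_{t+1}\le v^*$.

If $f\ge\underline v_t$, then updating $f$ at $x$ gives a value at least $\underline v_{t+1}(x)$. Thus every run of IterLex satisfies $v_t\ge\underline v_t$. The symmetry $f\mapsto1-f$ turns lower bounds into upper bounds. It therefore suffices to bound $v^*-\underline v_t$.

**Lemma 5.1** (Removing time). *For integers $s,\tau\ge0$ and $\gamma\ge0$, let*
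$$z=\min_{0\le k\le\tau}\big(\underline v_{s+k}+\gamma(\tau-k)\big).$$
*Then $\underline v_s\le z\le\underline v_{s+\tau}$. At each free $x$, either $z(x)=\underline v_s(x)+\gamma\tau$ or $\Delta z(x)\le\gamma$.*

*Proof.* The two bounds are immediate. If the minimum at $x$ is attained at some $k\ge1$, then
$$F(z)(x)\le F(\underline v_{s+k-1})(x)+\gamma(\tau-k+1)=z(x)+\gamma .$$
Now apply (2). ∎

### 5.2. A Bound Independent of the Number of Vertices

**Lemma 5.2** (Comparison). *Let $\gamma\ge0$. Suppose $z\ge0$, $z\ge g$ on $T$, and $\Delta z\le\gamma$ at every free vertex where $z<w_\delta$. Then $w_\delta-z\le2\gamma/\delta^2$.*

*Proof.* Write $w=w_\delta$. Since $w-z\le1$, we may assume $2\gamma/\delta^2<1$. Take any $b\in(2\gamma/\delta^2,1]$. Let $\phi(a)=a-ba(1-a)$ for $a\ge0$, and $\phi(a)=(1-b)a$ for $a\le0$. This function is convex and nondecreasing.

Suppose that $\phi(w)-z$ has a positive maximum at $x$. Then $w(x)\ge\phi(w(x))>z(x)\ge0$, so $x$ is free. By maximality, $\Delta\phi(w)(x)\le\Delta z(x)\le\gamma$. On the other hand, with $\alpha=\nabla^+w(x)\ge\delta$,
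$$\nabla^+\phi(w)(x)\ge\phi'(w(x))\alpha+b\alpha^2,\qquad\nabla^-\phi(w)(x)\le\phi'(w(x))\alpha .$$
So $\Delta\phi(w)(x)\ge b\delta^2/2>\gamma$, a contradiction. Hence $z\ge\phi(w)\ge w-b$. Let $b$ decrease to $2\gamma/\delta^2$. ∎

**Proposition 5.3.** *On every graph, for $0<\delta\le1$,*
$$\max(w_\delta-\underline v_t)\le2e^{-\delta^2t/8}.\tag{4}$$
*Consequently $|v_t(x)-v^*(x)|\le2\delta\operatorname{dist}(x,T)+2e^{-\delta^2t/8}$, and $O((D/\epsilon)^2\log(1/\epsilon))$ rounds give error at most $\epsilon\le1/2$.*

*Proof.* Let $\mathcal E(t)\in[0,1]$ be the left side of (4), and let $\tau=\lceil4/\delta^2\rceil\le5/\delta^2$. Apply Lemma 5.1 with $\gamma=\mathcal E(s)/\tau$. Its first alternative implies $z(x)\ge w_\delta(x)$, so Lemma 5.2 applies to $z$. It gives $\mathcal E(s+\tau)\le\mathcal E(s)/2$, and (4) follows. The remaining claims follow from Lemma 2.2, taking $\delta=\epsilon/(4D)$ for the last one. ∎

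On an image at accuracy $1/N$, this bound is still of order $N^4\log N$. The loss is the factor $\delta^{-2}$ in Lemma 5.2. We next replace that factor by $N^2$, one scale at a time.

## 6. Rate of Convergence (on Grids and Point Clouds)

In this section $G$ is an $(N,\kappa)$-grid or an $(N,\kappa)$-cloud. We place the origin at the center of its ball, so $|x|\le N$ on $V$.

In both cases $D\le3N$. On a cloud this is immediate. On a grid, a vertex $s$ of $\operatorname{conv}S$ has $|s|\ge1$, so repeated steps by $s$ reach $T$ within $2N$ steps.

Let $\Lambda$ be the largest edge length. Put $\lambda=0$ if all lengths equal $1$, and $\lambda=2\Lambda$ otherwise.

### 6.1. Tethers

A tether is a small modification of the distance between two vertices. When either vertex moves, the other can follow. On average over these two possibilities, the square of the modified distance decreases.

**Definition 6.1** (Tether). Given $R>0$, call a pair $(x,y)$ *inner* if $\operatorname{dist}(x,T)>110R$ and $\operatorname{dist}(x,y)\le100R$. A *tether of length $R$* consists of a function $\rho:V\times V\to[0,\infty)$ and an integer $m$, with $\Lambda\le m$ and $m+\lambda\le R$, that have the following properties.

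**(T1)** Every inner pair satisfies $|\rho(x,y)-\operatorname{dist}(x,y)|\le R$.

**(T2)** Let $(x,y)$ be inner with $\operatorname{dist}(x,y)\ge R$. For all $y^+\in B(y,m+\lambda)$ and $x^-\in B(x,m+\lambda)$, there are $x^+\in B(x,m)$ and $y^-\in B(y,m)$ such that
$$\rho(x^+,y^+)^2+\rho(x^-,y^-)^2\le2\rho(x,y)^2-\frac{R^2m^2}{1200N^2}.$$

**Lemma 6.2** (Tethers on grids). *A grid has a tether of every length $R$ with $100\kappa\le R\le N$.*

*Proof.* We first note a property of the norm:
$$\text{if }\|q\|\ge2d,\text{ then some }b\in S\text{ satisfies }\|q-ab\|\le\|q\|-a\text{ for all }a\in[0,2].\tag{5}$$
Indeed, Carathéodory's theorem on a facet of $\operatorname{conv}S$ gives $q=\sum_{i=1}^d\alpha_is_i$ with $s_i\in S$, $\alpha_i\ge0$ and $\sum\alpha_i=\|q\|$. Some $\alpha_i$ is at least $2$, and we take $b=s_i$.

Put $m=1$ and $r=R/24$, and define
$$\rho(x,y)=\min_{\mu\in\mathbb R,\ \xi\in\mathbb R^d}\Big(\|y-(1+\mu)x-\xi\|+\frac{|\xi|^2+N^2\mu^2}{2r}\Big).\tag{6}$$
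Since $\|\mu x+\xi\|\le N|\mu|+|\xi|$, we have $\|y-x\|-r\le\rho(x,y)\le\|y-x\|$. For an inner pair, shortest lattice paths from $x$ to $y$ use only free vertices, so
$$\|y-x\|\le\operatorname{dist}(x,y)\le\|y-x\|+\kappa.$$
This proves (T1).

Now let $(x,y)$ be as in (T2), and write $\rho=\rho(x,y)\ge R/2$. Let $(\mu,\xi)$ attain (6), and put $q=y-(1+\mu)x-\xi$. The first term of (6) is $1$-Lipschitz in $\xi$ and $N$-Lipschitz in $\mu$. Minimality therefore gives $|\xi|\le r$ and $|\mu|\le r/N$. Hence $\|q\|\ge R-\kappa-2r\ge90d$.

Replacing $(\mu,\xi)$ by $(\mu+\nu,\xi-\nu x)$ leaves $q$ unchanged. By minimality, the resulting change in the second term of (6) has no part linear in $\nu$. That change is thus
$$\frac{\nu^2(|x|^2+N^2)}{2r}\le\frac{\nu^2N^2}{r}.$$
Take $\nu=r/(2N^2)$ and put $\beta=r/(4N^2)$. Note that $1+\mu+\nu\in[0,2]$.

Given $y^+$, apply (5) to $q+y^+-y$ to obtain $b$, and let $x^+=x+b$. Using the parameters $(\mu+\nu,\xi-\nu x)$ in (6) gives
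$$\rho(x^+,y^+)\le\rho+1-(1+\mu+\nu)+\frac{\nu^2N^2}{r}=\rho-\mu-\beta .$$
Given $x^-$, apply (5) to $q-(1+\mu)(x^--x)$ to obtain $b'$, and let $y^-=y-b'$. Using the parameters $(\mu,\xi)$ gives
$$\rho(x^-,y^-)\le\rho+(1+\mu)-1=\rho+\mu .$$
The sum of the two squares is at most
$$2\rho^2-2\rho\beta+(\mu+\beta)^2+\mu^2\le2\rho^2-\frac{Rr}{4N^2}+\frac{3r^2}{N^2}=2\rho^2-\frac{R^2}{192N^2}.\qquad∎$$

**Lemma 6.3** (Tethers on clouds). *A cloud has a tether of every length $R$ with $100\kappa\le R\le N$.*

*Proof.* The hypothesis gives $\eta\le10^{-6}R^3/N^2\le10^{-6}R$. Put $m=\lfloor R/4\rfloor\ge R/8$ and $r=R/144$. On $K\times K$ define
$$\rho(x,y)=|x-y|+r\Big(1-\frac{|x|^2}{N^2}\Big).$$
The conditions on $m$ and (T1) are clear. The function $\rho$ is $2$-Lipschitz in $x$ and $1$-Lipschitz in $y$.

Let $x,y,x^-,y^+$ be as in (T2), and write $\rho=\rho(x,y)$. Put
$$L=|y-x|\ge3m,\qquad e=\frac{y-x}{L},\qquad p=\frac{2rx}{N^2},\qquad\mu=m\langle p,e\rangle,\qquad\beta=\frac{rm^2}{N^2}.$$
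Both $|y^+-y|$ and $|x^--x|$ are at most $m+3\eta$. For any unit vector $e'$,
$$L(\langle e,e'\rangle-1)+m|\langle p,e'-e\rangle|\le-\frac L2|e-e'|^2+m|p||e-e'|\le\frac{m|p|^2}{2}.\tag{7}$$

Let $e'$ be the unit vector from $x$ toward $y^+$. By convexity of $K$, there is a vertex $x^+$ within $\eta$ of $x+(m-2\eta)e'$. It belongs to $B(x,m)$ and is within $3\eta$ of $x+me'$. Since $|y^+-x|\le L\langle e,e'\rangle+m+3\eta$, inequality (7) gives
$$\begin{aligned}\rho(x^+,y^+)&\le\rho+L(\langle e,e'\rangle-1)-m\langle p,e'\rangle-\beta+9\eta\\&\le\rho-\mu+\tfrac12m|p|^2-\beta+9\eta .\end{aligned}$$

Let $e''$ be the unit vector from $x^-$ toward $y$. Choose a vertex $y^-\in B(y,m)$ within $\eta$ of $y-(m-2\eta)e''$. We have $|y-x^-|=L\langle e,e''\rangle+\langle x-x^-,e''\rangle$. Together with convexity of $|\cdot|^2$, this gives
$$\begin{aligned}\rho(x^-,y^-)&\le\rho+L(\langle e,e''\rangle-1)+(m+3\eta)|e''+p|-m+3\eta\\&\le\rho+\mu+m|p|^2+9\eta .\end{aligned}$$
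The last step uses (7) and $|e''+p|\le\min(2,\ 1+\langle p,e''\rangle+|p|^2/2)$.

Our parameters satisfy $m|p|^2\le4\beta r/m\le\beta/4$ and $\beta\ge R^3/(9216N^2)\ge72\eta$. Therefore
$$\rho(x^+,y^+)\le\rho-\mu-\tfrac34\beta,\qquad\rho(x^-,y^-)\le\rho+\mu+\tfrac12\beta .$$
Finally, $|\mu|+\beta\le3rm/N$ and $\rho\ge R/2$. The sum of the two squares is at most
$$2\rho^2-\frac{\rho\beta}{2}+\frac{18r^2m^2}{N^2}\le2\rho^2-\beta\Big(\frac R4-18r\Big)=2\rho^2-\frac{R^2m^2}{1152N^2}.\qquad∎$$

### 6.2. Maxima over Balls

Given an integer $m\ge\Lambda$, write $f^\uparrow(y)$ and $f^\downarrow(y)$ for the maximum and minimum of $f$ on $B(y,m)$.

**Lemma 6.4.** *Let $\gamma\ge0$. Suppose that $B(y,2m)$ consists of free vertices and that $\Delta f\ge-\gamma$ on it. Then some $y^+\in B(y,m+\lambda)$ satisfies*
$$f^\uparrow(y^+)+f(y)\ge2f^\uparrow(y)-12\gamma m^2 .$$

*Proof.* Let $a$ attain $f^\uparrow(y)$, and put $\alpha=(f(a)-f(y))/m$. If $\alpha=0$, take $y^+=y$. Otherwise a shortest path from $y$ to $a$ has an edge on which $f$ increases at rate at least $\alpha$. Let $b$ be the end of the last such edge, and let $l$ be the remaining length of the path. Then $f(b)\ge f(a)-\alpha l$ and $\operatorname{dist}(y,b)\le m-l$.

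From $b$, follow edges attaining $\nabla^+f$ until the length travelled first reaches $l+m$. Call the endpoint $a'$. This walk has at most $2m$ edges and length at most $3m$, and each of its steps starts in $B(y,2m)$. Since $\nabla^+f\ge\nabla^-f-2\gamma$ there, the rate of increase drops by at most $2\gamma$ per step. It thus stays at least $\alpha-4\gamma m$, and
$$f(a')\ge f(b)+\alpha(l+m)-12\gamma m^2\ge2f(a)-f(y)-12\gamma m^2 .$$

We have $\operatorname{dist}(y,a')\le2m+\Lambda$, and $\operatorname{dist}(y,a')\le2m$ for unit lengths. On a shortest path from $y$ to $a'$, let $y^+$ be the first vertex within distance $m$ of $a'$. Then $y^+\in B(y,m+\lambda)$ and $f^\uparrow(y^+)\ge f(a')$. ∎

### 6.3. Comparison at One Scale

**Proposition 6.5** (Linear comparison). *There is an absolute constant $C_0\ge1$ with the following property. Let $U$ be a set of free vertices, and let $\delta,\gamma>0$. Suppose that*

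- *$\delta\le\nabla^+w\le2\delta$ and $\Delta w\ge0$ on $U$;*
- *$z\ge w$ outside $U$;*
- *$\Delta z\le\gamma$ wherever $z<w$.*

*Then $w-z\le C_0(\kappa\delta+N^2\gamma)$.*

*Proof.* Replacing $z$ by $\min(z,w)$ preserves the hypotheses. So assume $f=w-z\ge0$. Put $M=\max f$ and $W=\{f>0\}\subset U$, and assume that $W$ is nonempty.

On edges touching $W$, the absolute gradient of $w$ is at most $2\delta$. Let $\alpha$ be the largest absolute gradient of $z$ on these edges. Then $f$ is $(\alpha+2\delta)$-Lipschitz on $G$ and vanishes on $T$. Hence
$$M\le3N(\alpha+2\delta).\tag{8}$$

**Step 1: the case $\alpha>8\delta$.** Start along an edge touching $W$ on which $z$ decreases at rate $\alpha$, and continue along edges attaining $\nabla^-z$. As long as the rate is at least $\alpha/2$, each step increases $f$ by at least $\alpha/4$, and so ends in $W$. At a vertex of $W$, the rate drops by at most $2\gamma$. There are therefore at least $\alpha/(4\gamma)$ such steps. With (8),
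$$\frac{\alpha^2}{16\gamma}\le M\le4N\alpha .$$
This gives $\alpha\le64N\gamma$ and $M\le256N^2\gamma$, as required.

**Step 2: doubling the variables.** From now on $\alpha\le8\delta$, so $f$ is $10\delta$-Lipschitz. Set
$$R=\max\big(100\kappa,\ 10^6N^2\gamma/\delta\big).$$
It suffices to prove $M\le1300\delta R$. If $R>N$, this follows from (8). Otherwise take a tether $(\rho,m)$ of length $R$, and suppose for a contradiction that $M>1300\delta R$.

Let $A=\{f\ge M-200\delta R\}$. For $x\in A$ we have $B(x,110R)\subset W$. Call $(x,y)$ *admissible* if $x\in A$ and $\operatorname{dist}(x,y)\le100R$. Admissible pairs are inner. Choose an admissible pair $(x,y)$ that maximizes
$$\Phi(x,y)=w^\uparrow(y)-z^\downarrow(x)-\frac{\delta}{32R}\rho(x,y)^2 .$$

**Step 3: locating the maximizer.** We claim that
$$R\le\operatorname{dist}(x,y)\le67R\qquad\text{and}\qquad B(x,R)\subset A.\tag{9}$$

Put $s=\rho(x,y)/R$. By (T1), $w^\uparrow(y)\le w(x)+2\delta(s+2)R$. The inequality $\Phi(x,y)\ge\Phi(x,x)$ then gives $s^2/32\le2s+4+1/32$. So $s\le66$ and $\operatorname{dist}(x,y)\le67R$.

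Suppose that $\operatorname{dist}(x,y)<R$. From a vertex attaining $w^\uparrow(y)$, follow edges attaining $\nabla^+w$ for a length between $R$ and $2R$, ending at $y'$. Then $w^\uparrow(y')\ge w^\uparrow(y)+\delta R$. Also $\operatorname{dist}(x,y')\le4R$, so $\rho(x,y')\le5R$. Since $25/32<1$, we get $\Phi(x,y')>\Phi(x,y)$, which is impossible.

If $x_0$ maximizes $f$, then
$$M-\frac{\delta R}{32}\le\Phi(x_0,x_0)\le\Phi(x,y)\le f(x)+2\delta\cdot68R+8\delta R .$$
Hence $f(x)\ge M-145\delta R$, and $B(x,R)\subset A$. This proves (9).

**Step 4: moving the pair.** Apply Lemma 6.4 to $w$ at $y$ and to $-z$ at $x$. We obtain $y^+\in B(y,m+\lambda)$ and $x^-\in B(x,m+\lambda)$ with
$$w^\uparrow(y^+)+w(y)\ge2w^\uparrow(y),\qquad z^\downarrow(x^-)+z(x)\le2z^\downarrow(x)+12\gamma m^2 .$$
Take $x^+$ and $y^-$ from (T2). Then $w^\uparrow(y^-)\ge w(y)$ and $z^\downarrow(x^+)\le z(x)$. By (9), both $(x^+,y^+)$ and $(x^-,y^-)$ are admissible. Therefore
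$$0\ge\Phi(x^+,y^+)+\Phi(x^-,y^-)-2\Phi(x,y)\ge m^2\Big(\frac{\delta R}{38400N^2}-12\gamma\Big).$$
The right side is positive by the choice of $R$. This contradiction completes the proof. ∎

### 6.4. Proof of the Rate

*Proof of Theorem 3.4.* Put
$$\delta_0=\min\Big(\frac1N,\ \frac{\epsilon}{16C_0\kappa}\Big),\qquad\delta_j=2^{-j}\delta_0,\qquad\tau=\lceil2C_0N^2\rceil .$$
Let $\mathcal E_j(t)=\max(w_{\delta_j}-\underline v_t)$. This lies in $[0,1]$ and is nonincreasing in $t$. We claim that for $j\ge1$,
$$\mathcal E_j(s+\tau)\le\frac{\mathcal E_j(s)+\mathcal E_{j-1}(s)}2+C_0\kappa\delta_j .\tag{10}$$

This is clear if $\mathcal E_j(s)\le\mathcal E_{j-1}(s)$. Otherwise take $z$ from Lemma 5.1 with $\gamma=(\mathcal E_j(s)-\mathcal E_{j-1}(s))/\tau$. We check the hypotheses of Proposition 6.5 for
$$U=V-H_{\delta_{j-1}},\qquad w=w_{\delta_j},\qquad z'=z+\mathcal E_{j-1}(s).$$

- On $U$, we have $\nabla^+w=\max(\sigma,\delta_j)\in[\delta_j,2\delta_j]$ and $\Delta w\ge0$.
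- Outside $U$, we have $w=v^*=w_{\delta_{j-1}}\le z'$.
- Where $z=\underline v_s+\gamma\tau$, we have $z'=\underline v_s+\mathcal E_j(s)\ge w$. At all other free vertices, $\Delta z'\le\gamma$.

The proposition gives
$$w-\underline v_{s+\tau}\le w-z\le\mathcal E_{j-1}(s)+C_0\kappa\delta_j+C_0N^2\gamma,$$
which implies (10).

Let $t_0=\lceil8\delta_0^{-2}\ln(16/\epsilon)\rceil$. By (4), $\mathcal E_0(t)\le\epsilon/8$ for $t\ge t_0$. Define $b_0=\epsilon/8$ and $b_j=b_{j-1}+2C_0\kappa\delta_j$, so that $b_j\le\epsilon/4$ for all $j$. Induction on $k$ using (10) gives
$$\mathcal E_j(t_0+k\tau)\le b_j+2^j(3/4)^k\qquad(j,k\ge0).$$

Take $J=\lceil\log_2(24/\epsilon)\rceil$. By Lemma 2.2, $v^*-w_{\delta_J}\le6N\delta_J\le\epsilon/4$. Some $k=O(\log(1/\epsilon))$ makes $2^J(3/4)^k\le\epsilon/2$. Then $v^*-\underline v_t\le\epsilon$ for all $t\ge t_0+k\tau$, which is the stated bound. ∎

### 6.5. Bounding Errors

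*Proof of Theorem 3.5.* By symmetry, it suffices to prove the following one-sided statement, which Section 8 also uses.

> (∗) If $v\ge0$, $v\ge g$ on $T$, and $F(v)\le v+\gamma$, then $v^*-v$ is at most the right side of (3).

Put $\delta_0=\min(1/N,(\gamma/\kappa)^{1/3})$ and $\delta_j=2^{-j}\delta_0$. Let $\mathcal E_j=\max(w_{\delta_j}-v)$. By (2) and Lemma 5.2,
$$\mathcal E_0\le2N^2\gamma+2(\kappa^2\gamma)^{1/3}.$$
Apply Proposition 6.5 with $U=V-H_{\delta_{j-1}}$, $w=w_{\delta_j}$ and $z=v+\mathcal E_{j-1}$. It gives
$$\mathcal E_j\le\mathcal E_{j-1}+C_0(\kappa\delta_j+N^2\gamma).$$
Sum this up to $J=\lceil\log_2(2+1/(N^2\gamma))\rceil$. Since $\sum_{j\ge1}\kappa\delta_j\le(\kappa^2\gamma)^{1/3}$ and $v^*-w_{\delta_J}\le6\cdot2^{-J}\le6N^2\gamma$, statement (∗) follows. ∎

## 7. Lower Bounds

In this section IterLex uses global updates and starts from $1$ at every free vertex.

**Proposition 7.1** (Rectangles). *Consider the four-neighbor grid $\{0,\dots,L\}\times\{-D,\dots,D\}$, with $D\ge1$ and even $L\ge4D$. Label its frame by $g(i,j)=i/L$. Then*
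$$\|v_t-v^*\|_\infty\ge\frac D{2L}\cos^t(\pi/L).$$

*Proof.* Here $v^*(i,j)=i/L$. Let $\psi(i,j)=\sin(\pi i/L)(1-|j|/D)$, and let $0\le a\le D/(2L)$. The horizontal increments of $v^*+a\psi$ are at least $1/(2L)$, and its vertical increments are at most $1/(2L)$ in absolute value. So the two horizontal neighbors are extreme, and
$$F(v^*+a\psi)=v^*+a\cos(\pi/L)\psi .$$
Since $v_0\ge v^*+\frac D{2L}\psi$, monotonicity finishes the proof. ∎

With $L=4D$, this shows that $N\times N$ images can require $\Omega(N^2\log(1/\epsilon))$ rounds for every $\epsilon\le1/16$. With $L$ close to $D/(8\epsilon)$ and $\epsilon\le1/64$, it gives $\Omega(D^2/\epsilon^2)$ rounds. So the round bound of Proposition 5.3 is sharp up to its logarithm, and $N$ cannot be replaced by $D$ in Theorem 3.4.

**Proposition 7.2** (A power of $1/\epsilon$ is needed). *For every $k\ge1$ there is a labelled $(3,6)$-grid in $\mathbb Z^2$, with a stencil depending on $k$, whose error after $k-1$ rounds is at least $\epsilon=1/(2k(k+1))$.*

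*Proof.* Take a complete binary tree of depth $k$, and give its root the value $1/2$. The children of a vertex at depth $i$ receive its value plus and minus $\sigma_i=2\epsilon(i+1)$. All these values lie in $[0,1]$.

Place the tree vertices independently and uniformly in $\{1,\dots,Q^2\}^2$. Let $S$ consist of the differences along tree edges, in both directions, together with the vectors $je_i$ and $jQe_i$ for $1\le|j|\le Q$ and $i=1,2$. The free vertices are the non-leaves. The set $V$ consists of them and their $S$-neighbors.

Taking $|\cdot|$ to be $\sqrt2/Q^2$ times the standard norm gives $N=3$. Any lattice vector $y$ is a nonnegative combination of two elements of $S$ with coefficient sum $\|y\|$. Removing the integer parts leaves coordinates smaller than $2Q^2$ in absolute value, and each coordinate then takes at most three further steps. So $\kappa=6$ is valid.

For distinct tree vertices $x,x'$, there are $O_k(Q^2)$ possible relations $x-x'=s-s'$ with $s,s'\in S\cup\{0\}$. Each one that does not hold identically has probability at most $Q^{-4}$. For large $Q$, fix a placement avoiding all of these. The tree is then an induced subgraph, and two free vertices with a common neighbor are at tree distance two.

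Label the leaves by their values. Label every other terminal so that it differs by at most $\sigma_i-\epsilon$ from the value of each free neighbor, where $i$ is the depth of that neighbor. The required intervals meet pairwise, because
$$2\sigma_i\le2(\sigma_{i+1}-\epsilon)\qquad\text{and}\qquad\sigma_i+\sigma_{i+1}=(\sigma_i-\epsilon)+(\sigma_{i+2}-\epsilon).$$
They also meet $[0,1]$, so they have a common point in $[0,1]$.

At a free vertex of depth $i$, every neighbor other than its children now differs from it by at most $\sigma_i-\epsilon$. So the assigned values form $v^*$. We have $v_t\ge v^*$ for all $t$. Induction on $t$ gives $v_t(x)\ge v^*(x)+\epsilon$ whenever $x$ has depth $i$ and $i+t<k$. Indeed, in the inductive step the largest neighboring value is at least $v^*(x)+\sigma_i+\epsilon$, and the smallest is at least $v^*(x)-\sigma_i+\epsilon$. Apply this to the root. ∎

## 8. The Continuum

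In this section $f^\uparrow$ and $f^\downarrow$ denote the maximum and minimum of $f$ over closed Euclidean balls of radius $h$, and $M_hf=(f^\uparrow+f^\downarrow)/2$. We use three known facts.

**(F1)** [AS12, Proposition 5.3] If $f$ is continuous and $\Delta_\infty f\ge-\gamma$ in $\Omega$, then $M_h(f^\uparrow)\ge f^\uparrow-\gamma h^2/2$ at points of $\Omega$ farther than $2h$ from $\partial\Omega$.

**(F2)** [JK06, Section 3] An upper semicontinuous function is a subsolution of $\partial_tv=\Delta_\infty v$ provided every test function $\phi$ touching it strictly from above satisfies two conditions at the contact point. These are $\partial_t\phi\le\Delta_\infty\phi$ if $\nabla\phi\ne0$, and $\partial_t\phi\le0$ if both $\nabla\phi$ and $\nabla^2\phi$ vanish.

**(F3)** [JK06, Section 3] In a bounded cylinder, a bounded upper semicontinuous subsolution that lies below a continuous solution on the parabolic boundary lies below it everywhere.

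*Proof of Theorem 3.6.* Rescale so that $L=1$. Extend $u$ continuously to the closed unit ball, with values in $[0,1]$.

For small $h$, form a geometric graph with connection radius $h$ on a finite subset of this ball. The free vertices are those in $\Omega$ farther than $2h$ from $\partial\Omega$. Label the others by $u$, and let $v_h^*$ be the Lex-Minimizer. Choose the subset so dense that:

- after rescaling, the graph is a cloud with $N=1/h$ and $\eta=2$, by the argument of Example 3.3;
- at free vertices, $F$ and $M_h$ differ by at most $h^3$ on every $1$-Lipschitz function, on $u^\uparrow$ and $u^\downarrow$, and in part (a) on $v^\uparrow$ and $v^\downarrow$.

The second condition can be met by uniform continuity. Note that $\kappa/N\to0$ as $h\to0$.

**(a)** Put $\gamma_h=\gamma h^2/2+h^3$. By (F1) applied to $-v$, we have $F(v^\downarrow)\le v^\downarrow+\gamma_h$ at free vertices. Terminals adjacent to free vertices lie within $2h$ of $\partial\Omega$, so $v^\downarrow\ge u-o(1)$ on them. The other terminals do not affect any update.

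Apply (∗) to $v^\downarrow+o(1)$. Since $N^2\gamma_h\to\gamma/2$ and $\kappa^2\gamma_h\to0$, this and the symmetric argument give
$$|v_h^*-v|\le C\gamma\log(2+1/\gamma)+o(1)$$
uniformly on free vertices. The same argument for $u$, with $\gamma_h=h^3$, gives
$$\max|v_h^*-u|\to0.\tag{11}$$
Letting $h\to0$ proves (a).

**(b)** Let $\underline v^h_k$ be the lower iterates on these graphs. On $\overline\Omega\times[0,\infty)$ define
$$Z(x,t)=\limsup\ \underline v_k^h(x')\qquad\text{as }h\to0,\quad x'\to x,\quad kh^2/2\to t.$$
This function is upper semicontinuous. Apply Theorem 3.4 with $\epsilon$ fixed and let $h\to0$. Together with (11), this gives
$$u(x)-Ce^{-ct}\le Z(x,t)\le u(x).\tag{12}$$

We show that $Z$ is a subsolution, following [BS91]. Let $\phi$ be a test function touching $Z$ strictly from above at an interior point. Along a subsequence, $\underline v_k^h-\phi(\cdot,kh^2/2)$ has local maxima at points $(x_h,t_h)$ converging to that point. Monotonicity of $F$ gives
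$$\phi(x_h,t_h)\le M_h\phi(\cdot,t_h-h^2/2)(x_h)+O(h^3).$$
Let $x_h+s_h$ attain the maximum in this $M_h$, and bound the minimum by the value at $x_h-s_h$. Taylor expansion at the contact point yields
$$\partial_t\phi\le\langle\nabla^2\phi\,s_h,s_h\rangle/h^2+o(1).$$
If $\nabla\phi\ne0$, then $s_h/h\to\nabla\phi/|\nabla\phi|$. If $\nabla^2\phi=0$, the right side tends to $0$. So $Z$ is a subsolution by (F2).

On $\partial\Omega\times[0,\infty)$ we have $Z\le u=v$. For $x_0\in\Omega$, let $a$ be half its distance to $\partial\Omega$. For small $h$, induction on $k$ gives
$$\underline v_k^h(x)\le\frac{|x-x_0|^2+2kh^2}{a^2}.$$
Indeed, the right side is at least $1$ on terminals, and $F$ increases $|x-x_0|^2$ by at most $h^2+O(h^3)$. Hence $Z(x_0,0)=0\le v(x_0,0)$.

By (F3) and (12), $v\ge Z\ge u-Ce^{-ct}$. Applying this to $1-v$ and $1-u$ gives the opposite bound. ∎

## 9. Future Directions

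### 9.1. Higher Accuracy

For $\epsilon$ much smaller than $\kappa/N$, our upper and lower bounds do not match. With $N$ and $\kappa$ bounded and the stencil unrestricted, the worst-case exponent of $1/\epsilon$ lies between $1/2$ and $2$. Proposition 7.2 leaves open whether $O(N^2\log(1/\epsilon))$ rounds suffice at every accuracy on the four-neighbor grid.

### 9.2. Other Geometries

The proof of Theorem 3.4 uses the geometry only through $D\le3N$ and the existence of tethers. Tethers for pixel grids with an unlabelled frame, or for point clouds on curved spaces, would extend the theorem to those graphs.

### 9.3. The Logarithm

We do not know whether the logarithm in Theorem 3.6(a) is necessary.
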